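# Ultra-high Dimensional Multiple Output Screening in the Fewest Passes: Sharp Bounds for Masked Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening procedure scans a very large number of variables and remembers little about them, so its cost is governed by the number of passes it makes. One pass fails when correlation masks a relevant variable. We determine how many passes multiple output regression requires, among all procedures with limited memory.

Let the design have condition number $\kappa$, and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The exact threshold for a variable to be surely found in $r$ passes is a semipartial correlation of $2q^r/(1+q^{2r})$. If the coefficient matrix has $s$ non-zero rows, rank $d$ and balanced leverage scores, then $(1+o(1))\log(s/d)/(2\log(1/q))$ passes are necessary and sufficient for sure screening. If the largest eigenvalue may grow while the variances and the smallest eigenvalue stay of constant order, the answer becomes $(s/d)^{1/3}$, up to logarithmic factors.

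The lower bounds are unconditional and hold at every sample size. The upper bounds are attained, with polynomially many samples, by Simultaneous Orthogonal Matching Pursuit with batch selection.

## 1 Introduction

In genome-wide association mapping, many traits are regressed on millions of genetic markers. The design is too large to be analyzed jointly, so the analysis begins by scanning the markers and retaining a short list. The scan has the *sure screening* property if the list contains every relevant marker with high probability.

The main obstacle is masking. A relevant variable can be uncorrelated with every output because correlated variables cancel its effect. The usual remedy is to fit the retained variables and scan again.

Kolar and Xing (2010) studied this remedy in the model
$$Y=XB+W,\qquad Y\in\mathbb R^{n\times T},\quad X\in\mathbb R^{n\times p},\tag{1}$$
where $B$ has $s$ non-zero rows and $\log p$ may be a power of $n$. They proved that Simultaneous Orthogonal Matching Pursuit (S-OMP) screens surely when the eigenvalues of the design are bounded. Their guarantee takes a power of $n$ passes, and any method that adds one variable at a time needs at least $s$. Marginal screening takes one pass, but it fails in their experiment with a masked variable.

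Two questions follow: i) how many passes does masking force on *any* fast procedure, and ii) how many do multiple outputs save? We answer both. The answer depends on the outputs through the leverage scores of $B$, whose average is $s^{-1}\operatorname{rank}(B)$.

### 1.1 Related Work

Fan and Lv (2008) proved that one pass suffices when marginal correlations are bounded below. They proposed iterating when this condition fails. Wang (2009) and Zhang, Jiang and Lan (2018) proved sure screening for forward regression and for iterative screening, with polynomial bounds on the number of steps. Zhang (2011) showed that $O(s)$ steps of orthogonal matching pursuit suffice.

Selecting a batch at each step is an established idea (Donoho et al., 2012; Liu and Temlyakov, 2012), and we claim no novelty for the algorithm. For one output, iteration counts of order $\kappa$ and $\sqrt\kappa$, times logarithms, are known for hard thresholding (Jain, Tewari and Kar, 2014) and for an accelerated Lasso homotopy (Lin and Xiao, 2015), respectively. Davies and Eldar (2012) showed that the rank of $B$ affects the number of measurements needed for recovery.

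Chebyshev polynomials and tridiagonal matrices underlie the classical lower bounds for methods restricted to matrix-vector products (Nemirovsky, 1992). Similar bounds hold for distributed methods restricted to prescribed operations (Arjevani and Shamir, 2015; Chen, Luo and Zhang, 2017). They concern optimization error and do not cover arbitrary computations on stored columns. Memory lower bounds in statistics usually stream the samples rather than the variables (Steinhardt and Duchi, 2015; Dagan and Shamir, 2018; Garg et al., 2026).

Our proofs draw on several earlier ideas. The information argument is a form of pointer chasing (Nisan and Wigderson, 1993; Assadi, Chen and Khanna, 2019). The sharp upper bound uses the polynomial method of Demko, Moss and Smith (1984). As in Drori and Taylor (2020), it obtains an optimal rate from orthogonality relations alone. For one output, the exponent $1/3$ parallels the exponent of ball-oracle acceleration (Carmon et al., 2020).

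The contributions are: i) the exact signal threshold for screening in $r$ passes; ii) the sharp dependence of the number of passes on the rank of $B$, with a lower bound for every $B$; and iii) the number of passes in all eigenvalue regimes, up to logarithmic factors.

Section 2 describes the procedures and Section 3 states the results. Section 4 evaluates the threshold and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 The model and notation

The rows of $X$ have covariance $\Sigma$. Write $X_j$ for a column of $X$, $B_j$ for a row of $B$, and $H_M$ for the projection onto the span of the columns in $M$. The pseudoinverse of $A$ is $A^+$.

Let $S$ be the set of non-zero rows of $B$, with $s=|S|$ and $d=\operatorname{rank}(B)$. Let $b$ be the smallest non-zero singular value of $B$, and put $\chi=\|B\|_F^2/b^2$.

We measure the strength of variable $j$ by
$$\ell_j=\max_{Bv\ne0}\frac{(B_jv)^2}{\|Bv\|^2},\qquad \rho_j^2=\max_{Bv\neq0}\frac{(B_jv)^2}{(\Sigma^{-1})_{jj}\,v'B'\Sigma Bv}.$$
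The first is the *leverage score* of row $j$, and $\sum_j\ell_j=d$. The second is a squared *semipartial correlation*. It is the largest fraction of the variance of a combination of the regression functions that is lost when variable $j$ is dropped. Both maxima are attained at unit vectors in the row space of $B$, where $\|Bv\|\ge b$.

### 2.2 Procedures with few passes

An **$(r,c,m)$-procedure** reads the columns $X_1,\dots,X_p$ in order, $r$ times. It carries $c$ bits from one column to the next. It has free access to $Y$ and to random numbers, and its computations are unrestricted. It may also keep notes of any size on each variable, which it can consult only while reading that variable. At the end, it uses its $c$ bits and $Y$ to report at most $m$ variables.

In finite precision, this class contains marginal and iterative screening, forward regression, S-OMP and coordinate descent for the Lasso. It also contains the projection screener of Wang and Leng (2016), which makes two passes. For all of these, $c$ is polynomial in $n$, $T$ and $\log p$.

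### 2.3 Batched Simultaneous Orthogonal Matching Pursuit

**Algorithm 1.** The input is $(X,Y)$ and batch sizes $m_0,\dots,m_{r-1}$. Set $M_0=\emptyset$. For $i=0,\dots,r-1$:

1. Compute $R_i=(I-H_{M_i})Y$.
2. In one pass, find the set $L_i$ of the $m_i$ variables outside $M_i$ with the largest $\|X_j'R_i\|$.
3. Set $M_{i+1}=M_i\cup L_i$.

The output is $M_r$. We write $\bar m=s+\sum_i m_i$.

**Remark:** The algorithm stores at most $\bar m$ columns. Our analysis uses only the inequalities (3) below, which are stable under sufficiently fine rounding of $X$, with the rounding error absorbed into $W$. So $c$ may be taken to be $n\bar m$ times a logarithmic factor.

## 3 Theory

### 3.1 Assumptions

**A1:** The entries of $W$ are independent $N(0,\sigma^2)$ variables, independent of $X$.

**A2:** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\phi I\preceq\Sigma\preceq\kappa\phi I$.

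**A3($\lambda$):** For the constant $C$ of the theorem in question,
$$p\ge n\ge C\bar m\left\{\log p+\frac{\sigma^2(T+\log p)}{\lambda\phi b^2}\right\}.$$

Conditions A1 and A2 are those of Kolar and Xing for a shared design. Condition A3 is used only in the upper bounds. It makes the reported list shorter than the sample size, and it allows $T\gg n$.

The lower bounds use *planted designs*. Fix the non-zero rows of $B$, an ordering of them, and an $s\times s$ covariance matrix $\Gamma$. Form $s$ consecutive blocks of $N=\lfloor p/s\rfloor$ columns. Place the $j$-th relevant variable at a uniformly random position in the $j$-th block, independently over $j$.

The relevant variables have covariance $\Gamma$. Every other variable is independent of all the rest and has the variance of the relevant variable in its block. Leftover columns have variance $\Gamma_{11}$. Thus $\Sigma$ and $\Gamma$ have the same extreme eigenvalues and the same largest variance.

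We say that the design **hides a variable for $r$ passes** if, for all $n,\sigma,c,m$, every $(r,c,m)$-procedure reports it with probability at most
$$\frac mN+s\sqrt{\frac{rc}{N}}.\tag{2}$$
The procedure may know $\Gamma$ and the non-zero rows of $B$. When $r,s=p^{o(1)}$, the bound tends to zero even for $c=m=p^{0.99}$.

### 3.2 Screening consistency in a given number of passes

For $\kappa>1$, let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, and put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta_r(\kappa)=\frac1{\mathcal T_r\!\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac{2q^r}{1+q^{2r}}.$$

**Theorem 1.** *Fix $\kappa>1$, $r\ge1$ and $\epsilon>0$. There is a constant $C=C(\kappa,r,\epsilon)$ with the following properties.*

*(a) There are batch sizes with $\bar m\le Cs\chi^r$ such that, under A1, A2 and A3(1), with probability at least $1-1/p$, the set $M_r$ contains every $j$ with $\rho_j\ge(1+\epsilon)\theta_r(\kappa)$.*

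*(b) For every $T$ there is a model with unit variances and condition number $\kappa$ whose design hides, for $r$ passes, a variable with $\rho_j=\theta_r(\kappa)$.*

Hence eigenvalue and signal conditions of the usual kind cannot give sure screening in a fixed number of passes, however large the sample is.

### 3.3 The number of passes

**Theorem 2.** *Fix $\kappa>1$ and $\epsilon\in(0,1)$. There is a constant $C=C(\kappa,\epsilon)$ with the following properties.*

*(a) Let $0<\ell\le1$. There are batch sizes with $\bar m\le Cs\chi^C\log(2/\ell)$ and*
$$r\le(1+\epsilon)\frac{\log(1/\ell)}{2\log(1/q)}+C$$
*such that, under A1, A2 and A3($\ell$), with probability at least $1-1/p$, the set $M_r$ contains every $j$ with $\ell_j\ge\ell$.*

*(b) For every $B$ with $s$ non-zero rows and rank $d$, and every integer*
$$1\le r\le(1-\epsilon)\frac{\log(s/d)}{2\log(1/q)}-C,$$
*some design satisfying A2 hides a relevant variable for $r$ passes.*

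**Remarks:** The bounds match when the relevant leverage scores are all of order $d/s$. For example, let the non-zero rows have independent random signs, with $T=o(s)$. Then $d=T$ and $\ell_j\asymp T/s$ with high probability. Multiple outputs therefore replace $\log s$ by $\log(s/T)$, and no matrix with $T$ columns does better to leading order. Outputs with proportional coefficient vectors have $d=1$ and leave the lower bound unchanged.

Under the signal condition of Kolar and Xing, the parameter $\chi$ is not needed.

**Corollary 3.** *Assume A1 and A2, with $\phi$ and $\kappa>1$ fixed and $p\ge n$. Suppose that each output has variance one, that $T^{-1}\|B_j\|^2\ge c_\beta n^{-\delta}$ on $S$ for constants $c_\beta,\delta>0$, and that $s\log n\log p=o(n^{1-\delta})$. For every $\epsilon>0$, Algorithm 1 screens surely with $O(s\log n)$ variables in*
$$(1+\epsilon)\frac{\delta\log n}{2\log(1/q)}$$
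*passes. Conversely, there are models with condition number $\kappa$, $s=O(\log n)$ and the same signal condition that hide a relevant variable when $1+\epsilon$ is replaced by $1-\epsilon$.*

We next let the eigenvalue bounds vary with $n$, as Fan and Lv do for the largest eigenvalue. Standardizing the variables then limits how deep masking can go.

**Theorem 4.** *Let $\phi\le1/2$ and $0<\ell\le1$, and put*
$$D=\min\left\{\ell^{-1},\ (\phi\ell)^{-1/3},\ \sqrt\kappa\right\}.$$
*There is an absolute constant $C$ with the following properties.*

*(a) Suppose all variances are at most one and $\ell_j\ge\ell$ on $S$. Use batches of constant size $\lceil Cs\chi\kappa^2/\ell^2\rceil$. There is a number of passes*
$$r\le C\min\left\{D\log^3\frac{2s}{\phi\ell},\ \sqrt\kappa\log\frac{2\kappa}\ell\right\}$$
*such that, under A1, A2 and A3($\ell^2/\kappa$), we have $S\subseteq M_r$ with probability at least $1-1/p$.*

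*(b) For every $B$ with $\max_j\ell_j\le\ell$, and every integer $1\le r\le D/C$, some design satisfying A2, with variances at most one, hides a relevant variable for $r$ passes.*

**Remark:** For balanced leverage scores and constant $\phi$, the number of passes is $\min\{(s/d)^{1/3},\sqrt\kappa\}$, up to logarithmic factors. Beyond $\kappa=(s/d)^{2/3}$, a larger top eigenvalue increases the memory and sample size in (a), but not the first bound on the number of passes.

## 4 Numerical illustration

The table evaluates $\theta_r(\kappa)^2$ from its formula; it is not a simulation. Each entry is the largest share of the signal variance that a variable can uniquely explain while remaining hidden for $r$ passes.

| $\kappa$ | $r=1$ | $r=2$ | $r=3$ | $r=5$ | $r=10$ |
|---|---|---|---|---|---|
| 4 | 0.36 | 0.048 | 0.0055 | $6.8\times10^{-5}$ | $1.1\times10^{-9}$ |
| 25 | 0.85 | 0.55 | 0.30 | 0.067 | 0.0012 |
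| 100 | 0.96 | 0.85 | 0.71 | 0.42 | 0.070 |

## 5 Conclusions

Iteration is unavoidable in sure screening with correlated variables. Batched S-OMP makes essentially the fewest passes possible, and multiple outputs reduce that number through the rank of the coefficient matrix.

Three matters are left open. Theorem 4 has a logarithmic gap. The batch and sample sizes are polynomial but are not claimed to be optimal. Finally, the order of the columns is part of the design here, and a random order may permit fewer passes.

## 6 Appendix

### 6.1 Preliminary lemmas

All the lower bounds rest on the first lemma.

**Lemma 5.** *Suppose $S$ is partitioned into layers $S_0,\dots,S_r$ such that*

*(i) $\Gamma_{ij}=0$ when the layer indices of $i$ and $j$ differ by more than one;*

*(ii) the rows of $\Gamma B_S$ outside $S_0$ vanish.*

*Order the blocks by decreasing layer index. Then the planted design hides every variable of $S_r$ for $r$ passes.*

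*Proof.* We compare the true process with one in which a relevant variable in layer $k$ is not used until pass $k+1$.

Fix the random numbers of the procedure and the leftover columns. Call the memory content on leaving a block its *message*, and let $\pi$ list all messages. Let $k(j)$ be the layer of $j$. Let $\zeta_j$ consist of the position and the column of the relevant variable in block $j$. Write $\mu_j$ for the marginal law of that column.

Given $Y$, whether block $j$ responds as $\pi$ prescribes depends only on its own columns. Let $f_j^t(\pi,\zeta_j)$ be the probability, over its irrelevant columns, that it does so in passes $1,\dots,t$. Let $\bar f_j^t(\pi)$ be the average of $f_j^t$ over the marginal law of $\zeta_j$, with $Y$ held fixed. This is the same probability for a block of $N$ independent columns with law $\mu_j$. Set $f_j^0=\bar f_j^0=1$. Under the true law,
$$P(\pi\mid Y,\zeta)=\prod_jf_j^r.$$

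Define $\tilde P$ by keeping the law of $(Y,\zeta)$ and generating the messages in order. In pass $t$, block $j$ draws its message with probabilities $\bar f_j^t/\bar f_j^{t-1}$ if $t\le k(j)$, and $f_j^t/f_j^{t-1}$ otherwise. If a denominator vanishes, it sends a fixed message. By telescoping, on the support of $\tilde P$,
$$P=\tilde P\prod_j\Lambda_j,\qquad\Lambda_j=f_j^{k(j)}/\bar f_j^{k(j)}.$$
Therefore
$$\mathrm{TV}(P,\tilde P)=\tilde E\Big(1-\prod_j\Lambda_j\Big)_+\le\sum_j\tilde E(1-\Lambda_j)_+.$$

Terms with $k(j)=0$ vanish. Let $k=k(j)\ge1$, and let $\pi^-$ be the part of $\pi$ that ends with the message of block $j$ in pass $k$. Under $\tilde P$, the first $k-1$ passes use $\zeta_i$ only for $k(i)\le k-2$. In pass $k$, the blocks up to and including $j$ have layer index at least $k$, so they use no $\zeta_i$.

By (i), (ii) and joint normality, $\zeta_j$ is independent of $\big(Y,(\zeta_i)_{k(i)\le k-2}\big)$. Hence, under $\tilde P$, it is independent of $(Y,\pi^-)$.

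Condition $\mu_j^{\otimes N}$ on the event that block $j$ responds as in $\pi^-$. The resulting law has relative entropy $\log(1/\bar f_j^k)$ from $\mu_j^{\otimes N}$. Its $u$-th marginal has density $x\mapsto\Lambda_j(\pi^-,(u,x))$ with respect to $\mu_j$. So $\tilde E(1-\Lambda_j)_+$ is the expected average of the total variation distances of these $N$ marginals from $\mu_j$.

Relative entropy from a product measure is at least the sum of the marginal relative entropies. Pinsker's and Jensen's inequalities give
$$\tilde E(1-\Lambda_j)_+\le\sqrt{\tilde E\log(1/\bar f_j^k)/(2N)}\le\sqrt{rc/N}.$$
For the last step, $\tilde E\log(1/\bar f_j^k)$ is a sum of $k$ conditional entropies of $c$-bit messages.

Finally, $\tilde P$ never uses the position of a variable in $S_r$. Under $\tilde P$, such a variable is reported with probability at most $m/N$. This proves (2). ∎

For the upper bounds, divide $X$, $Y$ and $W$ by $\sqrt n$ and keep the same symbols. Fix $\eta\in(0,1/2]$. We work on the event that, for all $U$ with $|U|\le\bar m$,
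$$(1-\eta)\Sigma_{UU}\preceq X_U'X_U\preceq(1+\eta)\Sigma_{UU},\qquad\|H_UW\|_F^2\le\nu:=\frac{9\sigma^2\bar m(T+\log p)}n.\tag{3}$$
Apply Lemma 9 with $x=(\bar m+2)\log p$, and take a union bound over the sets of size $\bar m$. This shows that (3) has probability at least $1-1/p$ once $n$ exceeds a large multiple of $\eta^{-2}\bar m\log p$. Under A3($\lambda$) with $C$ large, we also have $\nu\le\eta\lambda\phi b^2$.

For a $T\times T$ matrix $Q$ with $\omega^{-1}I\preceq Q\preceq I$, define $\langle A,\tilde A\rangle_Q=\operatorname{tr}(AQ\tilde A')$ and
$$a_i=\|(I-H_{M_i})XB\|_Q.$$
The matrix inside the norm equals $XA$, where $A$ is supported on $S\cup M_i$ and agrees with $B$ outside $M_i$. Every vector $u$ satisfies $u'\Sigma u\ge u_j^2/(\Sigma^{-1})_{jj}$. Thus
$$a_0^2\le(1+\eta)\operatorname{tr}(\Sigma BQB'),\qquad a_i^2\ge(1-\eta)\frac{B_jQB_j'}{(\Sigma^{-1})_{jj}}\quad\text{if }j\notin M_i.\tag{4}$$

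**Lemma 6.** *Let $h=\lceil2\omega k^2/\eta^2\rceil$, and suppose $m_{i+t}=sh^{k-t}$ for $0\le t<k$. On the event (3), for every $Q$ as above,*
$$a_{i+k}\le\theta_k(\kappa')\,a_i+2\sqrt\nu,\qquad\kappa'=\kappa\Big(\frac{1+\eta}{1-\eta}\Big)^2.$$

*Proof.* Renumber so that $i=0$; the starting set need not be empty. Put $U=S\cup M_k$, and for $0\le t\le k$ define
$$Z_t=(H_U-H_{M_t})Y,\qquad e_t=\|Z_t\|_Q^2,\qquad\nabla_t=X_U'Z_t,\qquad g_t=\|\nabla_t\|_Q.$$
Then $\langle Z_t,Z_u\rangle_Q=e_{\max(t,u)}$ and $|\sqrt{e_t}-a_t|\le\sqrt\nu$. It suffices to prove $\sqrt{e_k}\le\theta_k(\kappa')\sqrt{e_0}$. We may assume $e_k>0$, so that every $g_t>0$.

The rows of $\nabla_t$ are $X_j'R_t$ for $j\in U$, and they vanish on $M_t$. For $t<k$, at most $2m_t/h$ of these rows lie outside $M_{t+1}$. Each of them has Euclidean norm no larger than that of any row in $L_t$. Their total squared $Q$-norm is therefore at most
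$$(2\omega/h)g_t^2\le(\eta/k)^2g_t^2.$$

For $u>t$, the matrix $\nabla_u$ vanishes on $M_{t+1}$, so $|\langle\nabla_t,\nabla_u\rangle_Q|\le(\eta/k)g_tg_u$. By Gershgorin's theorem, the Gram matrix of the $\nabla_t/g_t$ has its spectrum in $[1-\eta,1+\eta]$.

For any $Z$ whose columns lie in the span of $X_U$, (3) gives
$$(1-\eta)\phi\|Z\|_Q^2\le\|X_U'Z\|_Q^2\le(1+\eta)\kappa\phi\|Z\|_Q^2.$$
Hence the Gram matrix $\Xi$ of the $Z_t/g_t$ is positive definite, with condition number at most $\kappa'$.

The entries of $\Xi$ are $e_{\max(t,u)}/(g_tg_u)$. Up to diagonal scaling, this is the covariance of Brownian motion at the times $e_0>\dots>e_k$. By the Markov property, $J=\Xi^{-1}$ is tridiagonal.

Let $\psi$ be the scaled Chebyshev polynomial of degree $k$ with $\psi(0)=1$ and $\|\psi(J)\|\le\theta_k(\kappa')$. The difference $J^{-1}\psi(J)-J^{-1}$ is a polynomial of degree $k-1$ in $J$, so its $(0,k)$ entry vanishes. Thus
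$$\Xi_{0k}=\big(J^{-1/2}\psi(J)J^{-1/2}\big)_{0k}\le\theta_k(\kappa')\sqrt{\Xi_{00}\Xi_{kk}}.$$
This reads $e_k\le\theta_k(\kappa')\sqrt{e_0e_k}$, as required. ∎

### 6.2 Proof of Theorem 1

(a) Let $v$ be a unit vector in the row space of $B$ that attains $\rho_j$, and put $V=v'B'\Sigma Bv\ge\phi b^2$. Take
$$\tau=\frac{\eta}{\kappa\chi},\qquad Q=\frac{vv'+\tau I}{1+\tau},\qquad\omega=\frac2\tau.$$
Use the batches of Lemma 6 with $k=r$. They do not depend on $j$, and $\bar m\le Cs\chi^r$.

By (4), $a_0^2\le(1+\eta)^2V$. If $j\notin M_r$, then (4) and Lemma 6 give
$$\sqrt{\frac{1-\eta}{1+\eta}}\;\rho_j\le(1+\eta)\theta_r(\kappa')+2\sqrt\eta.$$
For $\eta$ small in terms of $\kappa$, $r$ and $\epsilon$, this forces $\rho_j<(1+\epsilon)\theta_r(\kappa)$.

(b) Let $\mu=(\kappa+1)/(\kappa-1)$. Let $P$ be the transition matrix of the simple random walk on the path $\{0,\dots,r\}$. Its degree matrix is $\Pi=\operatorname{diag}(1,2,\dots,2,1)$. Set
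$$\Gamma=I-\mu^{-1}\Pi^{1/2}P\Pi^{-1/2},\qquad\beta_k=\Pi_{kk}^{1/2}\,\mathcal T_{r-k}(\mu),$$
and let every column of $B_S$ equal $\beta$.

The matrix $\Gamma$ is symmetric and tridiagonal, with unit diagonal. Its extreme eigenvalues are $1\pm1/\mu$, so its condition number is $\kappa$. The Chebyshev recurrence gives $(\Gamma\beta)_k=0$ for $k\ge1$. Lemma 5, with $S_k=\{k\}$, shows that variable $r$ is hidden.

Write $\alpha=(\Gamma\beta)_0$. Then $\beta'\Gamma\beta=\alpha\beta_0$. By the symmetry of the path, $(\Gamma^{-1})_{rr}=(\Gamma^{-1})_{00}=\beta_0/\alpha$. Therefore $\rho_r=\beta_r/\beta_0=\theta_r(\kappa)$. ∎

### 6.3 Proof of Theorem 2 and Corollary 3

The next lemma builds a masking design around a given coefficient matrix.

**Lemma 7.** *Partition $S$ into $S_0,\dots,S_r$. Put $G_k=B_{S_k}'B_{S_k}$ and $\bar G_k=\sum_{i\ge k}G_i$. Suppose that, for some $z\in(0,1)$ and $\gamma\ge1$,*
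$$\bar G_i\preceq\frac{\gamma z^{2(i-k)}}{1-z^2}\,G_k\qquad(0\le k\le i\le r).\tag{5}$$
*Let $K=\gamma z/(1-z)^2$. Then some $\Gamma_0$ satisfies (i) and (ii) of Lemma 5, with*
$$I\preceq\Gamma_0\preceq(1+4K)I,\qquad(\Gamma_0)_{jj}\le1+2K\,B_jG_k^+B_j'\quad(j\in S_k).$$

*Proof.* Put $F_{r+1}=0$, and for $1\le k\le r$ define
$$F_k=\frac z{1-z}\sum_{i\ge k}z^{k-i}G_i=\frac z{1-z}\Big(\bar G_k+(1-z)\sum_{i>k}z^{k-i}\bar G_i\Big).$$
Summing the geometric series in (5) gives $F_k\preceq KG_k$ and $F_k\preceq z^2KG_{k-1}$.

For a vector $u=(u_0,\dots,u_r)$ split by layers, define
$$u'\Gamma_0u=\|u\|^2+\sum_{k=1}^r\Big\|F_k^{1/2}\big(z^{-1}B_{S_{k-1}}^+u_{k-1}-B_{S_k}^+u_k\big)\Big\|^2.$$
Only adjacent layers interact, which gives (i). The $k$-th summand is at most $K(\|u_{k-1}\|+\|u_k\|)^2$, which gives the eigenvalue bound. The coordinate vector of $j\in S_k$ enters at most two summands, each bounded by $KB_jG_k^+B_j'$. This gives the diagonal bound.

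Now take $u=B_Sv$. The range of $F_k$ lies in the ranges of $G_{k-1}$ and $G_k$, so
$$F_k\big(z^{-1}B_{S_{k-1}}^+u_{k-1}-B_{S_k}^+u_k\big)=\frac{1-z}zF_kv.$$
For $k\ge1$, the $k$-th block of $\Gamma_0u$ is therefore
$$(B_{S_k}^+)'\Big[G_k-\frac{1-z}zF_k+\frac{1-z}{z^2}F_{k+1}\Big]v=0.$$
This proves (ii). ∎

*Proof of Theorem 2(a).* Choose $k$ with $2q^k<\min\{1/2,q^{k/(1+\epsilon)}\}$. Then choose $\eta\le1/256$ so that $\theta_k(\kappa')$ obeys the same bound. Repeat the cycle of Lemma 6. Whenever $r$ is a multiple of $k$,
$$a_r\le q^{r/(1+\epsilon)}a_0+4\sqrt\nu.\tag{6}$$

Let $v$ be a unit vector in the row space that attains $\ell_j\ge\ell$. Take $Q=(vv'+I/\chi)/2$ and $\omega=2\chi$. By (4), $a_0\le\sqrt{2\kappa\phi}\,\|Bv\|$. If $j\notin M_r$, then also $a_r\ge\frac12\sqrt{\phi\ell}\,\|Bv\|$.

The noise term satisfies $4\sqrt\nu\le\frac14\sqrt{\phi\ell}\,\|Bv\|$. So $j\in M_r$ as soon as $q^{r/(1+\epsilon)}<\sqrt{\ell/(32\kappa)}$. Each cycle adds at most $Cs\chi^k$ variables. ∎

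*Proof of Theorem 2(b).* We first show that, for some $C_0=C_0(\kappa,\epsilon)$, every $A\subseteq S$ with $|A|\ge C_0d$ has a subset $\tilde A$ with
$$B_{\tilde A}'B_{\tilde A}\preceq q^2B_A'B_A,\qquad|\tilde A|\ge q^{2(1+\epsilon)}|A|.\tag{7}$$
Choose integers $t<h$ with $q^{2(1+\epsilon)}<t/h<q^2$. Then choose $\delta>0$ with $t(h^{-1/2}+\sqrt\delta)^2\le q^2$.

Whiten the rows of $B_A$ on their span. At most $d/\delta$ of them have squared norm above $\delta$. Split the others into $h$ parts by Lemma 10, and let $\tilde A$ be the union of the $t$ parts with the most rows. The matrix inequality in (7) holds, and $|\tilde A|\ge(t/h)(|A|-d/\delta)$. This proves (7) for large $C_0$.

Apply (7) repeatedly, starting from $A_0=S$. For $r$ in the stated range, this gives non-empty sets $A_0\supset\dots\supset A_r$. Let $S_k=A_k\setminus A_{k+1}$ for $k<r$, and $S_r=A_r$.

Then $\bar G_{k+1}\preceq q^2\bar G_k$ and $G_k\succeq(1-q^2)\bar G_k$. So (5) holds with $z=q$ and $\gamma=1$. Since $1+4q/(1-q)^2=\kappa$, the matrix $\Gamma=\phi\Gamma_0$ gives a design satisfying A2. Lemma 5 completes the proof. ∎

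*Proof of Corollary 3.* Use (6) with $Q=I$, $\omega=1$ and $\epsilon/2$ in place of $\epsilon$. Here $\bar m=O(s\log n)$ and $a_0^2\le2T$. Since $\sigma^2\le1$, we have $\nu=o(Tn^{-\delta})$. A missing variable would force $a_r^2\ge\phi c_\beta Tn^{-\delta}/2$, which (6) excludes for large $n$.

For the converse, take the model of Theorem 1(b), scaled so that $\beta'\Gamma\beta=\sigma^2=1/2$. Its smallest coefficient satisfies
$$\beta_r^2=\tfrac12\theta_r^2(\Gamma^{-1})_{rr}\ge\tfrac12q^{2r}\ge\tfrac12n^{-(1-\epsilon)\delta}.$$
So the signal condition holds for large $n$. ∎

### 6.4 Proof of Theorem 4

(a) Choose a $T\times d$ matrix $V$ with $\|V\|=1/b$ such that $O=BV$ has orthonormal columns. Then $\|O_j\|^2=\ell_j$. Define
$$A_i=S\setminus M_i,\qquad J_i=S\cap L_i,\qquad Z_i=(I-H_{M_i})XO,\qquad E_i=Z_i'Z_i.$$
The projections are nested, so $E_i-E_{i+1}=(Z_i-Z_{i+1})'(Z_i-Z_{i+1})$. By (3) and the bound on the variances,
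$$\tfrac\phi2\,O_{A_i}'O_{A_i}\preceq E_i\preceq2\min\{s,\kappa\phi\}\,I.\tag{8}$$
Since $E_i=O'X'Z_i$ and $X_j'Z_i=0$ for $j\in M_i$,
$$E_i=(X_{J_i}O_{J_i})'(Z_i-Z_{i+1})+O_{A_{i+1}}'X_{A_{i+1}}'Z_i.\tag{9}$$

Let $m$ be the batch size and put $\delta=\phi\ell/10$. The selection rule gives
$$\|X_{A_{i+1}}'R_i\|_F\le\sqrt{s/m}\,\|X_{L_i}'R_i\|_F.$$
Noise contributes at most $\sqrt{2\kappa\phi\nu}$ to each of these two norms. Signal contributes at most $2\kappa\phi\|B\|_F$ to the second. So the last term of (9) has operator norm at most
$$2\kappa\phi\sqrt{s\chi/m}+2\sqrt{2\kappa\phi\nu}/b\le\delta/4,\tag{10}$$
provided $C$ is large.

The next lemma shows that the residual cannot stay large in many directions for long. Its proof uses the fact that each relevant variable is selected only once.

**Lemma 8.** *Suppose $u'E_{i+k}u\ge\frac12u'(E_i+\delta I)u$ for all $u$ in a subspace of dimension $h\ge1$. Then*
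$$k\le\min\left\{\frac{|A_i|}h,\ 4\Big(\frac{|A_i|}{h\phi}\Big)^{1/3},\ 8\sqrt\kappa\right\}.$$

*Proof.* Let the columns of $P$ span the subspace, with $P'(E_i+\delta I)P=I_h$. Then $\|P\|^2\le1/\delta$.

Fix $t$ with $i\le t<i+k$. We have $P'E_tP\succeq I/2$. By (9) and (10), all singular values of
$$N_t=(X_{J_t}O_{J_t}P)'(Z_t-Z_{t+1})P$$
are at least $1/4$. In particular $|J_t|\ge h$. The sets $J_t$ are disjoint subsets of $A_i$, which gives the first bound.

Let $\Psi_t$ be an orthonormal basis for the column space of $O_{J_t}P$, and put
$$\alpha_t=\frac{\|X_{J_t}\Psi_t\|_F^2}h,\qquad\beta_t=\frac{\|O_{J_t}P\|_F^2}h,\qquad\gamma_t=\frac{\|(Z_t-Z_{t+1})P\|_F^2}h.$$
Write $O_{J_t}P=\Psi_t(\Psi_t'O_{J_t}P)$, where the second factor is square. Apply $\det(F'G)^2\le\det(F'F)\det(G'G)$, and then the arithmetic–geometric mean inequality to each determinant. This gives
$$\tfrac1{16}\le|\det N_t|^{2/h}\le\alpha_t\beta_t\gamma_t.$$

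The bound on the variances, (8) and telescoping give, respectively,
$$\sum_t\alpha_t\le\frac{2|A_i|}h,\qquad\sum_t\beta_t\le\frac2\phi,\qquad\sum_t\gamma_t\le1.$$
Hölder's inequality yields $k^3/16\le4|A_i|/(h\phi)$, which is the second bound. Finally, $\alpha_t\le2\kappa\phi$, so the Cauchy–Schwarz inequality yields $k^2/16\le4\kappa$. ∎

Let $w=\lceil\log_2(2s/\delta)\rceil$ and $k=\lfloor8wD\rfloor+1$. Consider a phase of $w$ windows, each of $k$ passes, that starts with a non-empty set $A$ of missing relevant variables.

In each window, diagonalize $E_{i+k}$ relative to $E_i+\delta I$. Fewer than $\ell|A|/(4w)$ of the eigenvalues are at least $1/2$, since otherwise Lemma 8 would give $k\le8wD$. On the span of the remaining eigenvectors,
$$u'E_{i+k}u\le\tfrac12u'E_iu+\tfrac\delta2\|u\|^2.\tag{11}$$
Intersect these $w$ subspaces and use (8). At the end of the phase, $u'Eu\le2\delta\|u\|^2$ on a subspace of codimension less than $\ell|A|/4$.

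Let $\tilde A$ be the set still missing. The matrix $O_{\tilde A}O_{\tilde A}'$ has eigenvalues in $[0,1]$ and trace at least $\ell|\tilde A|$. So at least $\ell|\tilde A|/2$ of its eigenvalues are at least $\ell/2$. By (8), $E$ has at least that many eigenvalues of size at least $\phi\ell/4>2\delta$.

Hence $|\tilde A|<|A|/2$. After $\lfloor\log_2s\rfloor+1$ phases, no relevant variable is missing. This proves the first bound on $r$.

For the second bound, use windows of length $\lfloor8\sqrt\kappa\rfloor+1$. By Lemma 8, (11) then holds for all $u$. After $\lceil\log_2(2\kappa\phi/\delta)\rceil$ windows, $E\preceq2\delta I$, and (8) shows that no relevant variable is missing.

(b) We first split $S$ into $r+1$ layers with
$$G_k\succeq\frac{B'B}{4(r+1)}.\tag{12}$$
We use repeated halving, as in Nitzan, Olevskii and Ulanovskii (2016). Suppose a set of rows has Gram matrix $G$, and its leverage scores relative to $G$ are at most $\delta\le1$. Lemma 10 splits it into two parts whose Gram matrices both dominate $\frac12(1-5\sqrt\delta)G$.

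Choose $h$ with $r+1\le2^h<2(r+1)$, and halve $h$ times. While the Gram matrices at depth $t$ dominate $2^{-t-1}B'B$, we may take $\delta=2^{t+1}\ell$. Since $r\ell\le1/C$,
$$\prod_{t<h}\big(1-5\sqrt{2^{t+1}\ell}\big)\ge\tfrac12.$$
By induction, the domination holds at every depth. Merging surplus parts gives (12).

Take $z=r/(r+1)$, so that $z^{2r}\ge e^{-2}$ and $1-z^2\le2/(r+1)$. Since $\bar G_i\preceq B'B$, (12) implies (5) with $\gamma=60$. Thus $K\le60(r+1)^2$. Also, (12) gives $B_jG_k^+B_j'\le4(r+1)\ell$.

By Lemma 7, the matrix $\Gamma=\phi\Gamma_0$ satisfies
$$\phi I\preceq\Gamma\preceq241(r+1)^2\phi I,\qquad\Gamma_{jj}\le\phi+480\,\phi\ell(r+1)^3.$$
For $r\le D/C$ with $C$ large, A2 holds and all variances are at most one. Lemma 5 completes the proof. ∎

### 6.5 Collection of known results

**Lemma 9** (Davidson and Szarek, 2001; Laurent and Massart, 2000). *Let $x>0$ and $m\le n$. With probability at least $1-2e^{-x}$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+\sqrt{2x}$ of $\sqrt n$. A chi-squared variable with $k$ degrees of freedom exceeds $2k+3x$ with probability at most $e^{-x}$.*

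**Lemma 10** (Marcus, Spielman and Srivastava, 2015, Corollary 1.5). *Suppose $\sum_iu_iu_i'\preceq I$ and $\|u_i\|^2\le\delta$ for all $i$. For every integer $h\ge1$, the vectors can be partitioned into $h$ parts, each satisfying $\|\sum u_iu_i'\|\le(h^{-1/2}+\sqrt\delta)^2$.*

The published statement assumes $\sum_iu_iu_i'=I$. The form above follows by adding short vectors.

## References

Y. Arjevani and O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NIPS*.

S. Assadi, Y. Chen and S. Khanna (2019). Polynomial pass lower bounds for graph streaming algorithms. *STOC*.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS*.

Z. Chen, L. Luo and Z. Zhang (2017). Communication lower bounds for distributed convex optimization: partition data on features. *AAAI*.

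Y. Dagan and O. Shamir (2018). Detecting correlations with little memory and communication. *COLT*.

K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

M. Davies and Y. Eldar (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58.

S. Demko, W. Moss and P. Smith (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

D. Donoho, Y. Tsaig, I. Drori and J.-L. Starck (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 58.

Y. Drori and A. Taylor (2020). Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184.

J. Fan and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

S. Garg, J. Hastings, C. Pabbaraju and V. Sharan (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

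P. Jain, A. Tewari and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*.

M. Kolar and E. P. Xing (2010). Ultra-high dimensional multiple output learning with simultaneous orthogonal matching pursuit: a sure screening approach. arXiv:1012.3880.

B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Q. Lin and L. Xiao (2015). An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.* 60.

E. Liu and V. Temlyakov (2012). The orthogonal super greedy algorithm and applications in compressed sensing. *IEEE Trans. Inform. Theory* 58.

A. Marcus, D. Spielman and N. Srivastava (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

A. Nemirovsky (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.

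N. Nisan and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.

S. Nitzan, A. Olevskii and A. Ulanovskii (2016). Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.* 144.

J. Steinhardt and J. Duchi (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.

H. Wang (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* 104.

X. Wang and C. Leng (2016). High dimensional ordinary least squares projection for screening variables. *J. R. Stat. Soc. B* 78.

N. Zhang, W. Jiang and Y. Lan (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv preprint.

T. Zhang (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57.
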